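# Overfitted Exponential Mixtures, Conjugate Priors and Polynomial Decay of Predictive Level Crossing Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the predictive probability, given $n$ observations, that a compound Poisson process with upward jumps and negative mean crosses a level $Q$. The true jump law is a mixture of $h$ exponential distributions, and the prior allows at most $K\ge h$ of them. For every prior with full support, the large deviation formula of Macci and Petrella (2006) holds at $Q=qn$, but its exponent is positive if and only if $K=h$. For $K>h$ we find the actual decay, in probability, under symmetric Dirichlet priors on the weights and a common finite mixture of Gamma priors on the rates. It is polynomial, with a power that depends on the hyperparameters, and the dependence on $Q$ is explicit and uniform over $Q\gg\log^2n$. If the prior charges the models with $h$ and $h+1$ components, the leading constant is deterministic and explicit. For the same priors, the exponent at the level $s\log n$ is the minimum of three affine functions of $s$.

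AMS (2020) *subject classification.* Primary 62C10, 60F10; secondary 62F15, 91G05.

*Keywords and phrases.* Level crossing probabilities, Bayes asymptotics, overfitted mixtures, conjugate priors, large deviations.

## 1 Introduction

The ruin probability of an insurer and the tail of the workload of a queue are level crossing probabilities, and in practice both must be estimated from data. We ask how small the Bayesian estimate can be when the model for the jumps is slightly larger than necessary.

Let $Z^\theta_t=\sum_{i=1}^{N_t}B_i-ct$, where $c>0$ is known, $(N_t)$ is a Poisson process with intensity $\lambda$, and the jumps $B_i>0$ are i.i.d. with law $\ell$ and independent of $(N_t)$. For $\theta=(\lambda,\ell)$, let $p(Q,\theta)$ be the probability that $(Z_t^\theta)$ ever reaches $Q$. After $n$ jumps and their waiting times have been observed, the *predictive level crossing probability* is

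$$\Psi_n(Q)=\int p(Q,\theta)\,\pi(d\theta\,|\,[\mathrm{data}]_n).$$

Macci and Petrella (2006) proved, for finite mixtures of conjugate priors, that

$$\lim_{n\to\infty}\frac1n\log\Psi_n(qn)=-\inf_\theta\,[\,qw(\theta)+\mathcal H(\theta)\,].\tag{1.1}$$

Here $w$ is the Lundberg exponent and $\mathcal H(\theta)$ is the relative entropy of the true law of one observation with respect to its law under $\theta$. They treat bounded jumps, and exponential jumps whose rate is a known multiple of $\lambda$. When the rate is a free parameter, their argument gives only an upper bound.

We take the next class of jump laws: finite mixtures of exponential distributions, whose components we call *phases*. Suppose that the true law has $h$ phases, that the true process has negative mean, and that the model allows $K\ge h$ phases. We first show that (1.1) holds for every prior with full support, and that its right-hand side vanishes as soon as $K>h$ (Proposition 3.1). So one spare phase rules out exponential decay.

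The main results say what replaces it. Give the weights a symmetric Dirichlet prior with parameter $a$, and the rates independent Gamma priors with a common scale and shape $\alpha$. If the models with $h$ and $h+1$ phases both have positive prior probability, then, in probability and uniformly over $Q\gg\log^2n$,

$$\Psi_n(Q)\sim\frac{\mathrm{const}}{n^{a+\alpha}}\,F\Big(\frac{Q}{n\delta}\Big),\qquad F(y)=1+\alpha\int_0^1\frac{\sigma^a\,d\sigma}{(\sigma+y(1-\sigma))^{a+\alpha}}.\tag{1.2}$$

The constant is explicit, and $\delta$ is the true mean profit per jump. This happens although the posterior probability of the model with $h$ phases tends to one. The cause is a phase with weight of order $1/n$ and mean of order $n$, which the sample does not exclude and which changes the drift by a quantity of order one.

Proposition 4.1 proves (1.2) and its analogue for any other prior on at most $K$ phases in this family. For example, if the number of phases is fixed at $K>h$ and $a\neq1/2$, then $\Psi_n(qn)$ has order $n^{-a-\alpha+\min\{a/2,1/4\}}$. Proposition 4.2 treats levels of order $\log n$ and locates the level at which $\Psi_n$ stops following the true probability.

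The regime $Q=qn$ goes back to Ganesh et al. (1998) and Ganesh and O'Connell (2000). Posterior large deviations in exponential families, the setting of $K=1$, are studied by Macci and Piccioni (2023). Bayesian inference for queues and risk processes with mixed exponential or phase-type laws is developed by Ríos Insua et al. (1998), Bladt et al. (2003) and Ausín and Lopes (2007). The observation that a small remote mass can escape detection and still move the mean is due to Bahadur and Savage (1956). Henkes et al. (2026) show that unseen tail mass makes frequentist capital rules degenerate on the exponential scale in a nonparametric class. We know of no earlier determination of the decay of $\Psi_n$ in an overfitted mixture model.

Our proofs need the order of the marginal likelihood of an overfitted mixture. Results of this kind belong to singular learning theory (Watanabe, 2009). The threshold $a=1/2$ is that of Rousseau and Mengersen (2011), and the scale $n^{-1/4}$ is that of Chen (1995). Since our rates range over all of $(0,\infty)$, we give a direct proof. It combines moment comparisons in the style of Lindsay (1989) and Wu and Yang (2020) with the testing and prior mass arguments of Ghosal et al. (2000).

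Section 2 contains bounds for $p(Q,\theta)$ and describes the priors. Section 3 deals with the exponential scale, and section 4 with the polynomial estimates. Section 5 compares the Bayesian estimates with the true probability. Two classical results are recalled in the appendix.

## 2 Preliminaries

*2.1. Level crossing with mixed exponential jumps.* Let $\Xi_k$ be the set of $\xi=(u_j,\beta_j)_{j\le k}$ with $u_j,\beta_j>0$ and $\sum_ju_j=1$. The jump law $\ell_\xi$ has density and mean

$$f_\xi(x)=\sum_ju_j\beta_je^{-\beta_jx},\qquad\mu(\xi)=\sum_ju_j/\beta_j.$$

For $\theta=(\lambda,\xi)$ put $\beta_{\min}=\min_j\beta_j$ and

$$\rho_j=\frac{\lambda u_j}{c\beta_j},\qquad\rho=\sum_j\rho_j,\qquad A_\theta(\gamma)=\frac\lambda c\sum_j\frac{u_j}{\beta_j-\gamma}\quad(\gamma<\beta_{\min}).$$

The function $A_\theta$ increases strictly from $0$ to $\infty$. The Lundberg exponent $w(\theta)$ is the positive part of the root of $A_\theta=1$, so it is continuous in $\theta$ and smaller than $\beta_{\min}$. If $\rho\ge1$, then $w(\theta)=0$ and $p(Q,\theta)=1$ for all $Q$.

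We allow $Q=\infty$, with $p(\infty,\theta)=1_{\{\rho\ge1\}}$. For $\sigma>0$ and $0<y\le\infty$ define

$$\psi(\sigma,y)=\begin{cases}\sigma e^{-(1-\sigma)y}&\text{if }\sigma<1,\\1&\text{if }\sigma\ge1.\end{cases}$$

This function is nondecreasing in $\sigma$ and nonincreasing in $y$.

**Lemma 2.1.** *Let $\rho<1$ and $Q>0$, and put $\sigma_j=\rho_j/(1-\rho+\rho_j)$. Then*

$$\big(1-w(\theta)/\beta_{\min}\big)e^{-w(\theta)Q}\le p(Q,\theta)\le e^{-w(\theta)Q}.\tag{2.1}$$

*If $t_j>0$ and $\sum_jt_j\le1$, then*

$$\max_j\psi(\sigma_j,\beta_jQ)\le p(Q,\theta)\le\sum_j\psi(\sigma_j,t_j\beta_jQ).\tag{2.2}$$

*If $0<\gamma_j<\beta_j$ and $A_j:=\frac\lambda c\sum_{i:\beta_i\ge\beta_j}\frac{u_i}{\beta_i-\gamma_j}<1$ for every $j$, then*

$$p(Q,\theta)\le\sum_j\frac{\rho_j\beta_j}{\beta_j-\gamma_j}\,\frac{e^{-\gamma_jQ}}{(1-A_j)^2}.\tag{2.3}$$

PROOF. By the Pollaczek–Khinchine formula, $p(Q,\theta)=P(W\ge Q)$, where $W$ is the total length of the following walk. At each stage, independently, it stops with probability $1-\rho$, or makes a step of type $j$ with probability $\rho_j$. A step of type $j$ is exponential with rate $\beta_j$.

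Multiplying the defective step density by $e^{wx}$, with $w=w(\theta)$, gives a probability density under which steps of type $j$ have rate $\beta_j-w$. Let $J$ be the type of the step that crosses $Q$. Changing measure and using lack of memory gives $p(Q,\theta)=e^{-wQ}\widetilde{\mathbb E}[1-w/\beta_J]$, which proves (2.1).

Let $W_j$ be the total length of the steps of type $j$. There are at least $r$ such steps with probability $\sigma_j^r$, so $P(W_j\ge x)=\psi(\sigma_j,\beta_jx)$ for $x>0$. Since $W=\sum_jW_j$, we get (2.2).

If $W>0$, then for some $j$ the walk contains a step of type $j$ and no step with a smaller rate. Summing over the number of steps and the position of that step, the expectation of $e^{\gamma_jW}$ on this event is at most $\sum_{r\ge1}rA_j^{r-1}\rho_j\beta_j/(\beta_j-\gamma_j)$. Markov's inequality gives (2.3). □

Note that (2.1) also holds for $\rho\ge1$, and that for $\rho<1$

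$$\rho_j\le\sigma_j\le\rho_j/(1-\rho),\qquad1-\sigma_j\ge1-\rho.\tag{2.4}$$

The process with intensity $n\lambda$ and jumps $B_i/n$ has the law of $(Z^\theta_{nt}/n)$, so it reaches $q$ with probability $p(qn,\theta)$. Every statement about $\Psi_n(qn)$ therefore applies to the slow Markov walk limit considered by Macci and Petrella (2006).

*2.2. The data and the prior distribution.* We observe i.i.d. pairs $(T_i,B_i)$, $i\le n$, of waiting times and jumps, generated by $\hat\theta=(\hat\lambda,\hat\xi)$. Throughout, $\hat\xi\in\Xi_h$ has weights $\hat u_i$ and distinct rates $\hat\beta_1<\dots<\hat\beta_h$, and

$$\delta=c/\hat\lambda-\mu(\hat\xi)>0.$$

We write $\hat f$ and $\hat\ell$ for the true jump density and law, and $\hat w=w(\hat\theta)\in(0,\hat\beta_1)$.

Let $a,\alpha,g_0>0$, and let $g$ be a positive continuous probability density on $(0,\infty)$ with

$$g(\beta)\sim g_0\beta^{\alpha-1}\qquad(\beta\to0).$$

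Every finite mixture of Gamma densities qualifies, with $\alpha$ the smallest shape parameter. Under the prior $\Pi_k$ on $\Xi_k$, the weights are Dirichlet$(a,\dots,a)$ and, independently, the rates are i.i.d. with density $g$. For Gamma $g$ this is the usual prior, which is conjugate when the phase of each jump is recorded.

Our prior on $\theta$ is $\pi\otimes\Pi$, where $\pi$ is a finite mixture of Gamma distributions on $\lambda$ and

$$\Pi=\sum_{k=1}^Kp_k\Pi_k,\qquad p_k\ge0,\quad p_K>0,\quad\sum_kp_k=1.\tag{2.5}$$

Let $\pi_n$ be the posterior distribution of $\lambda$, and set

$$L_n(\xi)=\prod_{i=1}^n\frac{f_\xi(B_i)}{\hat f(B_i)},\qquad M_{n,k}=\int L_n\,d\Pi_k,\qquad M_n=\sum_kp_kM_{n,k}.$$

Bayes' formula reads

$$\Psi_n(Q)=\frac1{M_n}\sum_kp_kN_{n,k}(Q),\qquad N_{n,k}(Q)=\iint p(Q,\theta)L_n(\xi)\,\Pi_k(d\xi)\,\pi_n(d\lambda).\tag{2.6}$$

We write $X_n\asymp_PY_n$ if both $X_n/Y_n$ and $Y_n/X_n$ are bounded in probability. A sequence is *negligible* if it is $o_P(n^{-b})$ for every $b$. The letter $C$ denotes positive constants that do not depend on $n$, $Q$ or $\theta$.

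By the proof of Lemma 4.1 in Macci and Petrella (2006), $\pi_n(|\lambda-\hat\lambda|>\varepsilon)$ almost surely decays exponentially for each $\varepsilon>0$. A diagonal argument gives deterministic intervals $\mathcal I_n$, shrinking to $\hat\lambda$, such that $\pi_n(\mathcal I_n^c)$ is negligible.

## 3 Bayesian Analysis on the Exponential Scale

In this section $K\ge h$, and the prior $\varpi$ is any probability measure with full support on $\Theta=(0,\infty)\times\Xi_K$. This includes the priors of subsection 2.2, because splitting a phase does not change the jump law. Put

$$\varphi_\theta(t,x)=\lambda e^{-\lambda t}f_\xi(x),\qquad\mathcal L_n(\theta)=\prod_{i=1}^n\frac{\varphi_\theta}{\varphi_{\hat\theta}}(T_i,B_i),\qquad\mathcal H(\theta)=-\mathbb E\log\mathcal L_1(\theta).$$

Following Wald (1949), we compactify. In $\overline\Theta$ the weights may vanish, and $\lambda$ and the rates range over $[0,\infty]$. The exponential density with rate $0$ or $\infty$ is taken to be zero.

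**Lemma 3.1.** *The function $\mathcal H:\overline\Theta\to[0,\infty]$ is continuous and vanishes only where $\varphi_\theta=\varphi_{\hat\theta}$. Almost surely, for all $R,\varepsilon>0$ and all large $n$,*

$$\frac1n\log\mathcal L_n(\theta)\le-\min\{\mathcal H(\theta),R\}+\varepsilon\qquad(\forall\theta\in\overline\Theta).$$

PROOF. For $t,x>0$, the value $\varphi_\theta(t,x)$ is continuous in $\theta$ and at most $1/(tx)$, and $\log(T_1B_1)$ is integrable. Near a point where $\varphi_\theta\not\equiv0$ we also have $\varphi_\theta(t,x)\ge C^{-1}e^{-C(t+x)}$, so $\mathcal H$ is continuous there by dominated convergence. Where $\varphi_\theta\equiv0$ we have $\mathcal H=\infty$, and continuity follows from Fatou's lemma. Since $\int\varphi_\theta\le1$, Jensen's inequality gives $\mathcal H\ge0$ and identifies the zeros.

By monotone convergence, every point has a neighbourhood $U$ with

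$$\mathbb E\sup_U\log\mathcal L_1<-\sup_U\min\{\mathcal H,R\}+\varepsilon.$$

Take a finite subcover and apply the strong law of large numbers, for rational $R$ and $\varepsilon$. □

The exponent in (1.1) is the following function of $q\ge0$:

$$\overline w(q)=\inf_{\theta\in\Theta}\,[\,qw(\theta)+\mathcal H(\theta)\,].$$

**Proposition 3.1.** *Let $K\ge h$ and let the prior have full support on $\Theta$. Almost surely, for all $q>0$,*

$$\lim_{n\to\infty}\frac1n\log\Psi_n(qn)=-\overline w(q).$$

*If $K=h$, then $\overline w(q)>0$ for all $q>0$. If $K>h$, then $\overline w(q)=0$ for all $q>0$.*

PROOF. Let $J_n(q)=\int p(qn,\theta)\mathcal L_n(\theta)\varpi(d\theta)$ for $q\ge0$, with $p(0,\theta)=1$. Lemma 3.1 and (2.1) give $\limsup\frac1n\log J_n(q)\le-\overline w(q)$.

Let $U$ belong to a countable base of relatively compact open subsets of $\Theta$. The factor $1-w/\beta_{\min}$ in (2.1) is bounded away from zero on $U$. Jensen's inequality for $\varpi(\cdot\,|\,U)$ and the strong law then give

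$$\liminf_{n\to\infty}\frac1n\log J_n(q)\ge-q\sup_Uw-\sup_U\mathcal H.$$

Shrinking $U$ to an arbitrary point shows that $\frac1n\log J_n(q)\to-\overline w(q)$. The first claim follows, since $\Psi_n(qn)=J_n(q)/J_n(0)$ and $\overline w(0)=0$.

Let $K=h$ and suppose that $\overline w(q)=0$ for some $q>0$. Then $w\to0$ and $\mathcal H\to0$ along a sequence that converges in $\overline\Theta$. By Lemma 3.1 and the linear independence of exponential functions, its limit is $\hat\theta$ up to a permutation of the phases. Hence $\hat w=0$, a contradiction.

Let $K>h$. Take $\lambda=\hat\lambda$, and mix $\hat\ell$ with a phase of weight $\varepsilon$ and rate $\varepsilon^2$. Then $\mathcal H\le-\log(1-\varepsilon)$. The mean jump exceeds $1/\varepsilon$, so $w=0$ for small $\varepsilon$. Thus $\overline w(q)=0$. □

The case $K=h=1$ supplies the lower bound for independent Gamma priors that was left open in subsection 4.3 of Macci and Petrella (2006).

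## 4 Bayesian Analysis with Spare Phases

From now on the prior is that of subsection 2.2, and $K>h$. Define

$$m=\min\{k>h:p_k>0\},\qquad\nu=\begin{cases}m-h-1&\text{if }p_h>0,\\-1&\text{if }p_h=0,\end{cases}\qquad\kappa=\min\Big\{\frac a2,\frac14\Big\}.$$

*4.1. The marginal likelihoods.* For $\varepsilon>0$ and $k\ge h$ put

$$v(\varepsilon)=\int_0^1\min\{1,\varepsilon/t^2\}^a\,dt,\qquad V_k(\varepsilon)=\varepsilon^{2h-1}v(\varepsilon)^{k-h}.$$

Write $v_n=v(n^{-1/2})$ and $V_{n,k}=V_k(n^{-1/2})$. Then $v(t\varepsilon)\le t^av(\varepsilon)$ for $t\ge1$, and $v_n\ge n^{-a/2}$. The order of $v_n$ is $n^{-\kappa}$ if $a\ne1/2$, and $n^{-1/4}\log n$ if $a=1/2$.

We use the coordinates $z_j=1/(1+\beta_j)$ and $\hat z_i=1/(1+\hat\beta_i)$, and the moment distance

$$\Delta(\xi)=\max_{1\le r\le2h}\Big|\sum_ju_jz_j^r-\sum_i\hat u_i\hat z_i^r\Big|.$$

If $\chi_r$ is the Gamma$(r,1)$ distribution function, then

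$$\sum_ju_jz_j^r=\int\chi_r(x)f_\xi(x)\,dx.\tag{4.1}$$

Assign each phase $j$ to a nearest point $\hat z_i$. Let $d_j$ be the distance from $z_j$ to that point, and let $J_i$ be the set of phases assigned to $\hat z_i$.

**Lemma 4.1.** *For every $\xi$ and every $i\le h$, the three quantities*

$$\sum_ju_jd_j^2,\qquad\Big|\sum_{j\in J_i}u_j-\hat u_i\Big|,\qquad\Big|\sum_{j\in J_i}u_j(z_j-\hat z_i)\Big|\tag{4.2}$$

*are at most $C\Delta(\xi)$.*

PROOF. For a fixed polynomial $P$ of degree at most $2h$, we have $|\sum_ju_jP(z_j)-\sum_i\hat u_iP(\hat z_i)|\le C\Delta(\xi)$. The choice $P(z)=\prod_i(z-\hat z_i)^2$ satisfies $P(z_j)\ge C^{-1}d_j^2$, which gives the first bound.

Next take the Hermite interpolation polynomials of degree at most $2h-1$ for which $(P,P')$ equals $(1,0)$, respectively $(0,1)$, at $\hat z_i$, and $(0,0)$ at the other nodes. Expand each $P(z_j)$ to first order at its nearest node. The remainders total at most $C\sum_ju_jd_j^2$, and the other two bounds follow. □

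Consequently, if $\xi$ has at most $K$ phases and $\Delta(\xi)$ is small, each $J_i$ contains a phase with $u_j\ge\hat u_i/(2K)$ and $d_j\le C\Delta(\xi)^{1/2}$. We choose one and call it the *leader* of $J_i$. In particular, $\Delta$ is bounded away from zero on $\Xi_k$ for $k<h$.

**Lemma 4.2.** *Let $h\le k\le K$.*

*(i) For all $\varepsilon>0$, $\Pi_k(\Delta\le\varepsilon)\le CV_k(\varepsilon)$.*

*(ii) Fix $0<\tau\le\hat\beta_1/4$. For all small $\varepsilon$ there is a set $U_k(\varepsilon,\tau)$, of $\Pi_k$-measure at least $C^{-1}V_k(\varepsilon)$, on which $\Delta\le C\varepsilon$, $\beta_{\min}\ge\hat\beta_1-\tau$ and*

$$|f_\xi(x)-\hat f(x)|\le C\varepsilon(1+x)^2e^{-(\hat\beta_1-\tau)x},\qquad f_\xi(x)\ge C^{-1}e^{-(\hat\beta_1+\tau)x}.\tag{4.3}$$

*The constants do not depend on $\varepsilon$.*

PROOF. Let $\tilde g$ be the prior density of $z_j$. It is positive and continuous on $(0,1)$.

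(i) We may assume that $\varepsilon$ is small. At the cost of a constant factor, we may also fix the sets $J_i$ and suppose that their leaders are the phases $1,\dots,h$. In the coordinates $u_2,\dots,u_k,z_1,\dots,z_k$, the prior density is then at most $C\prod_{j>h}u_j^{a-1}\tilde g(z_j)$.

Fix $(u_j,z_j)_{j>h}$. The second bound of Lemma 4.1 confines each of $u_2,\dots,u_h$ to an interval of length $C\varepsilon$. Given these, the third bound does the same for $z_1,\dots,z_h$. This yields the factor $\varepsilon^{2h-1}$. Each phase $j>h$ satisfies $u_jd_j^2\le C\varepsilon$, so it contributes a factor of at most

$$C\int_0^1\min\Big\{1,\frac{C\varepsilon}{\min_i(z-\hat z_i)^2}\Big\}^a\tilde g(z)\,dz\le Cv(\varepsilon).$$

(ii) Choose $r_0>0$ so small that the intervals $[\hat z_i-r_0,\hat z_i+r_0]$ are disjoint subsets of $(0,1)$ and correspond to rates within $\tau$ of $\hat\beta_i$. Define $U_k(\varepsilon,\tau)$ by the following conditions:

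- $u_j\le\hat u_1/(4k)$, $|z_j-\hat z_1|\le r_0$ and $u_j(z_j-\hat z_1)^2\le\varepsilon$ for $j>h$;
- $|u_i-\hat u_i|\le\varepsilon$ and $|z_i-\hat z_i|\le\varepsilon$ for $2\le i\le h$;
- $|u_1(z_1-\hat z_1)+\sum_{j>h}u_j(z_j-\hat z_1)|\le\varepsilon$.

For small $\varepsilon$ these imply $u_1\ge\hat u_1/2$ and $|z_1-\hat z_1|\le r_0$. The prior density is therefore at least $C^{-1}\prod_{j>h}u_j^{a-1}$, and integrating as in (i) gives the bound on the measure.

By the Cauchy–Schwarz inequality, $|z_1-\hat z_1|\le C\varepsilon^{1/2}$. Hence all the quantities in (4.2) are at most $C\varepsilon$. On the chosen intervals, $\beta e^{-\beta x}$ and its first two derivatives in $z$ are bounded by $C(1+x)^2e^{-(\hat\beta_1-\tau)x}$. Taylor's formula gives the first inequality in (4.3), and (4.1) then gives $\Delta\le C\varepsilon$. Phase 1 alone gives the second inequality in (4.3). □

Put

$$\varepsilon_n=\frac{\log n}{\sqrt n},\qquad x_n=\frac{\log(n\log n)}{\hat\beta_1},\qquad\mathcal G_n=\Big\{\xi\in\bigcup_{k\le K}\Xi_k:\Delta(\xi)\le\varepsilon_n\Big\}.$$

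The event $\max_{i\le n}B_i\le x_n$ has probability at least $1-1/\log n$. We write $H(\cdot|\cdot)$ for relative entropy.

**Lemma 4.3.** *Let $k\le K$.*

*(i) If $U_n$ are deterministic sets of positive measure on which $H(\hat\ell|\ell_\xi)\le C/n$, then $\Pi_k(U_n)\big/\int_{U_n}L_n\,d\Pi_k=O_P(1)$.*

*(ii) The $\Pi_k$-integrals of $L_n$ over $\{\Delta>\varepsilon_n/2\}$ and over $\{\max_jnu_je^{-\beta_jx_n}>\log^2n\}$ are negligible.*

*(iii) If $k\ge h$, then $M_{n,k}\asymp_PV_{n,k}$. If $k<h$, then $M_{n,k}$ is negligible.*

PROOF. (i) Since $\mathbb E(\log L_n)^+\le\mathbb EL_n=1$, we have $\mathbb E(\log L_n)^-\le C+1$ on $U_n$. By Jensen's inequality,

$$\log\int L_n\,d\Pi_k(\cdot\,|\,U_n)\ge-\int(\log L_n)^-\,d\Pi_k(\cdot\,|\,U_n),$$

and the right-hand side is bounded in mean.

(ii) Let $\mathcal E_{n,R}$ be the event that the sample means of $\chi_1(B_i),\dots,\chi_{2h}(B_i)$ are all within $R/\sqrt n$ of their true expectations. By Hoeffding's inequality it has probability at least $1-4he^{-2R^2}$. The same inequality and (4.1) give

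$$\mathbb E[L_n(\xi);\mathcal E_{n,R}]=P_\xi(\mathcal E_{n,R})\le\exp\big(-2(\sqrt n\,\Delta(\xi)-R)_+^2\big).\tag{4.4}$$

Similarly,

$$\mathbb E\big[L_n(\xi);\max_iB_i\le x_n\big]\le\exp\Big(-n\sum_ju_je^{-\beta_jx_n}\Big).$$

Integrate these bounds over the respective sets and apply Markov's inequality. As $R$ is arbitrary, (ii) follows.

(iii) The case $k<h$ is contained in (ii). For $k\ge h$, (4.4) and Lemma 4.2(i) give

$$\mathbb E[M_{n,k};\mathcal E_{n,R}]\le C\sum_{i\ge1}e^{-2(i-1-R)_+^2}\,V_k(i/\sqrt n)\le C_RV_{n,k},$$

so $M_{n,k}=O_P(V_{n,k})$. On $U_k(n^{-1/2},\tau)$, (4.3) gives

$$H(\hat\ell|\ell_\xi)\le\int\frac{(f_\xi-\hat f)^2}{f_\xi}\,dx\le\frac Cn.\tag{4.5}$$

The lower bound now follows from (i). □

We record a further consequence of Lemma 4.1. Uniformly on $\mathcal G_n$,

$$\sum_{j:\,d_j>\varepsilon_n^{1/4}}u_j\le C\varepsilon_n^{1/2},\qquad\sum_{j\in J_i:\,d_j\le\varepsilon_n^{1/4}}u_j\to\hat u_i\quad(i\le h).\tag{4.6}$$

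*4.2. First case: levels much larger than $\log^2n$.* Fix a sequence $(Q_n)$ with $Q_n/\log^2n\to\infty$, and put $\eta_n=\max\{Q_n^{-1/2},(\log n)^{-2}\}$. Then

$$\eta_n\log n\to0,\qquad\eta_nQ_n/\log n\to\infty.$$

Call a phase *slow* if $\beta_j\le\eta_n$, and *fast* otherwise. For $\xi\in\mathcal G_n$, let $S$ be the set of slow phases and $u_S$ their total weight. Let $\xi'$ consist of the fast phases, with their weights renormalized.

By Lemma 4.1, $u_S\le C\varepsilon_n$. For large $n$ the leaders are fast, so $|S|\le k-h$ when $\xi\in\Xi_k$. The next lemma shows that the likelihood depends on the slow phases essentially through $u_S$, while the crossing probability depends on the ratios

$$y_j=\frac{u_j}{\delta\beta_j}.$$

**Lemma 4.4.** *(i) There is a deterministic sequence $\zeta_n\to0$ such that, with probability tending to one,*

$$e^{-n(1+\zeta_n)u_S}\le\frac{L_n(\xi)}{L_n(\xi')}\le e^{-n(1-\zeta_n)u_S}\qquad(\forall\xi\in\mathcal G_n).\tag{4.7}$$

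*(ii) Fix $0<\varepsilon<1/2$. There is a deterministic negligible sequence $(e_n)$ such that, for large $n$ and all $\xi\in\mathcal G_n$, $\lambda\in\mathcal I_n$ and $Q_n\le Q\le\infty$,*

$$p(Q,\theta)\le e_n+\sum_{j\in S}\psi(4Ky_j,\beta_jQ/K).\tag{4.8}$$

*If moreover $S=\{j\}$, then*

$$\psi\big((1-\varepsilon)y_j,\beta_jQ\big)\le p(Q,\theta)\le e_n+\psi\big((1+\varepsilon)y_j,(1-\varepsilon)\beta_jQ\big).\tag{4.9}$$

PROOF. (i) We have $(1-u_S)f_{\xi'}\le f_\xi\le(1-u_S)f_{\xi'}+u_S\eta_n$. The leader of $J_1$ has rate $\hat\beta_1+O(\varepsilon_n^{1/2})$, so $f_{\xi'}(x)\ge C^{-1}e^{-\hat\beta_1x}$ for $x\le x_n$. On the event $\max_iB_i\le x_n$, therefore,

$$(1-u_S)^n\le\frac{L_n(\xi)}{L_n(\xi')}\le\exp\Big(-nu_S+Cu_S\eta_n\sum_{i=1}^ne^{\hat\beta_1B_i}\Big).$$

Since $\mathbb E[e^{\hat\beta_1B_1};B_1\le x_n]\le Cx_n$, the sum is $O_P(n\log n)$. Now (4.7) follows from $\eta_n\log n\to0$ and $u_S\le C\varepsilon_n$.

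(ii) Let $\rho_F=\sum_{j\notin S}\rho_j$. Fast phases have mean at most $\log^2n$, so (4.6) gives $\sum_{j\notin S}u_j/\beta_j\to\mu(\hat\xi)$. Hence, uniformly,

$$1-\rho_F\to\hat\lambda\delta/c,\qquad\frac{\rho_j}{1-\rho_F}=(1+o(1))\,y_j\quad(j\in S).$$

Whenever $1-\rho$ is bounded away from zero and the $t_j$ are fixed, (2.4) shows that the fast phases contribute at most $K\exp(-\eta_nQ_n/C)$ to the upper bound in (2.2). This is negligible, and we take it as $e_n$.

The bound (4.8) is trivial if $y_j\ge1/(4K)$ for some $j\in S$. Otherwise $1-\rho\ge(1-\rho_F)/2$, and $\sigma_j\le4Ky_j$ for $j\in S$. Apply (2.2) with all $t_j=1/K$.

Let $S=\{j\}$ and put $\sigma=\rho_j/(1-\rho_F)$. Then $\rho<1$ if and only if $\sigma<1$, and in that case $\sigma_j=\sigma$. So $p(Q,\theta)\ge\psi(\sigma,\beta_jQ)$ in all cases, which gives the lower bound in (4.9).

The upper bound is trivial if $(1+\varepsilon)y_j\ge1$. Otherwise $1-\rho=(1-\rho_F)(1-\sigma)$ is bounded away from zero. Apply (2.2) with $t_j=1-\varepsilon$ and $t_i=\varepsilon/K$ for $i\ne j$. □

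For the main result we need the function $F$ of (1.2), with $F(\infty)=1$, and the quantities

$$\Lambda_k=\frac{k\,\Gamma(ka)\,\Gamma(a+\alpha)}{\Gamma(a)\,\Gamma(ka-a)}\,\frac{g_0}{\alpha\,\delta^\alpha},\qquad R_n=\frac{p_mM_{n,m-1}}{M_n}.$$

Note that $R_n$ does not depend on the level.

**Proposition 4.1.** *Let the data and the prior be as in subsection 2.2, with $K>h$, and let $Q_n/\log^2n\to\infty$. Then*

$$\sup_{Q_n\le Q\le\infty}\left|\frac{\Psi_n(Q)}{\Lambda_mR_n\,n^{-a-\alpha}F(Q/(n\delta))}-1\right|\to0\quad\text{in probability},$$

*and $R_n\asymp_Pv_n^\nu$. If $p_h>0$ and $p_{h+1}>0$, then $R_n\to p_{h+1}/p_h$ in probability.*

PROOF. *Step 1: an integral.* For $N,D>0$ let

$$I(N,D,Q)=\int_0^\infty\!\!\int_0^\infty u^{a-1}e^{-Nu}\beta^{\alpha-1}\,\psi\Big(\frac u{D\beta},\beta Q\Big)\,d\beta\,du.$$

Substitute $\sigma=u/(D\beta)$, so that $\beta^{\alpha-1}d\beta$ becomes $(u/D)^\alpha\sigma^{-\alpha-1}d\sigma$. Integrating first in $u$, separately for $\sigma\ge1$ and $\sigma<1$, gives

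$$I(N,D,Q)=\frac{\Gamma(a+\alpha)}{\alpha D^\alpha N^{a+\alpha}}\,F\Big(\frac Q{ND}\Big).\tag{4.10}$$

We have $1\le F(y)\le F(y/t)\le t^{a+\alpha}F(y)$ for $t\ge1$. Hence multiplying the three arguments of $I$ by factors in $[1/t,t]$ changes $I$ by a factor in $[t^{-C},t^C]$, uniformly in $Q$. We call this property *stability*, and write $I_n=I(n,\delta,Q)$.

*Step 2: factorization of the prior.* Fix a set $S$ of $r<k$ indices. Under $\Pi_k$, the other phases, renormalized, have law $\Pi_{k-r}$. They are independent of $(u_j,\beta_j)_{j\in S}$, which has density

$$\frac{\Gamma(ka)}{\Gamma(a)^r\,\Gamma(ka-ra)}\,(1-u_S)^{(k-r)a-1}\prod_{j\in S}u_j^{a-1}g(\beta_j).\tag{4.11}$$

When $S$ is the set of slow phases of a point of $\mathcal G_n$, the middle factor is $1+o(1)$ and $g(\beta_j)=(1+o(1))g_0\beta_j^{\alpha-1}$, uniformly.

From now on we work on the event (4.7). The points of $\mathcal G_n$ with exactly $r$ slow phases contribute at most $Cn^{-ra}M_{n,k-r}$ to $M_{n,k}$. By Lemma 4.3(iii) and $v_n\ge n^{-a/2}$,

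$$n^{-ra}M_{n,k-r}=o_P(M_{n,k})\qquad(1\le r\le k-h).\tag{4.12}$$

Let $\mathcal G_n'$ be the set of $\xi$ with $\Delta(\xi)\le\varepsilon_n/2$ and no slow phase. Together with Lemma 4.3(ii), this shows that

$$\int_{\mathcal G_n'}L_n\,d\Pi_k=(1-o_P(1))M_{n,k}\qquad(h\le k\le K).\tag{4.13}$$

*Step 3: upper bound.* All error terms below are uniform in $Q\in[Q_n,\infty]$. Restricting the integral $N_{n,k}(Q)$ to $\mathcal I_n\times\mathcal G_n$ changes it by a negligible amount. By (4.8), the points with no slow phase also contribute a negligible amount. In particular, $N_{n,k}(Q)$ is negligible for $k\le h$.

Let $k>h$. Since $I_n\ge C^{-1}n^{-a-\alpha}$, negligible terms are $o_P(M_{n,k-1})I_n$. By (4.7), (4.8) and (4.11), the points with $r\ge2$ slow phases contribute, up to a negligible term, at most

$$Cn^{-(r-1)a}M_{n,k-r}\,I\Big(\frac n2,\frac\delta{4K},\frac QK\Big)=o_P(M_{n,k-1})\,I_n.$$

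Here we used stability, and (4.12) with $k-1$ and $r-1$.

A single slow phase can carry any of $k$ labels. Put $b_k=kg_0\Gamma(ka)/(\Gamma(a)\Gamma(ka-a))$. By (4.7), (4.9) and (4.11), the points with one slow phase contribute, up to a negligible term, at most

$$(1+o(1))\,b_kM_{n,k-1}\,I\Big(n(1-\zeta_n),\frac\delta{1+\varepsilon},(1-\varepsilon)Q\Big).$$

Stability now gives

$$N_{n,k}(Q)\le(1+C\varepsilon+o_P(1))\,b_kM_{n,k-1}I_n,$$

where $C$ does not depend on $\varepsilon$.

*Step 4: lower bound.* Let $k>h$. Keep only $\lambda\in\mathcal I_n$ and the points obtained by adding to some $\xi'\in\mathcal G_n'\cap\Xi_{k-1}$ one phase with $u\le\varepsilon_n/2$ and $\beta\le\eta_n$. These points lie in $\mathcal G_n$, because $\Delta(\xi)\le\Delta(\xi')+u$. The $k$ possible labels of the added phase give disjoint sets. By (4.7), (4.9), (4.11) and (4.13),

$$N_{n,k}(Q)\ge(1-o_P(1))\,b_kM_{n,k-1}I_n^*,$$

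where $I_n^*$ is the integral $I(N,D,Q)$ restricted to $u\le\varepsilon_n/2$ and $\beta\le\eta_n$, with $N=n(1+\zeta_n)$ and $D=\delta/(1-\varepsilon)$.

The omitted region $u>\varepsilon_n/2$ contributes at most $e^{-N\varepsilon_n/4}I(N/2,D,Q)=o(I_n)$. In the omitted region $u\le\varepsilon_n/2$, $\beta>\eta_n$, we have $u/(D\beta)\le1/2$ for large $n$. Its contribution is therefore at most

$$C\int_{\eta_n}^\infty\beta^{\alpha-1}e^{-\beta Q_n/2}\,d\beta\le Ce^{-\eta_nQ_n/4}=o(I_n).$$

By stability, $I_n^*\ge(1-C\varepsilon-o(1))I_n$.

*Step 5: conclusion.* As $\varepsilon$ is arbitrary, (4.10) gives, for every $k>h$,

$$N_{n,k}(Q)=(1+o_P(1))\,\Lambda_kM_{n,k-1}\,n^{-a-\alpha}F\big(Q/(n\delta)\big).$$

By Lemma 4.3(iii) and $v_n\to0$, the term $k=m$ dominates the sum in (2.6). This proves the first claim. For the same reason, $M_n=(1+o_P(1))p_hM_{n,h}$ if $p_h>0$, and $M_n=(1+o_P(1))p_mM_{n,m}$ if $p_h=0$. Both claims about $R_n$ follow. □

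The levels $Q=o(n)$ are governed by the behaviour of $F$ at zero. Monotone convergence for $\alpha<1$, and the substitution $\sigma=yt$ for $\alpha\ge1$, give

$$F(y)\sim\begin{cases}1/(1-\alpha)&\text{if }\alpha<1,\\[2pt]\log(1/y)&\text{if }\alpha=1,\\[2pt]\dfrac{\alpha\,\Gamma(a+1)\Gamma(\alpha-1)}{\Gamma(a+\alpha)}\,y^{1-\alpha}&\text{if }\alpha>1,\end{cases}\qquad(y\to0).\tag{4.14}$$

*4.3. Second case: levels of order $\log n$.* At these levels three parts of the posterior compete: the laws close to the true one, those with a spare phase of rate about $\hat\beta_1/2$, and those with a spare phase of vanishing rate. They give the three terms of the following function of $s>0$:

$$E(s)=\min\Big\{\hat ws,\quad\frac{1+a+\hat\beta_1s}2+\nu\kappa,\quad a+\min\{\alpha,1\}+\nu\kappa\Big\}.$$

**Proposition 4.2.** *Let the data and the prior be as in subsection 2.2, with $K>h$. Then, for every $s>0$,*

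$$\frac{\log\Psi_n(s\log n)}{\log n}\to-E(s)\quad\text{in probability}.$$

PROOF. Put $Q=s\log n$. Let $k_*$ be the smallest $k\ge h$ with $p_k>0$. By Lemma 4.3(iii),

$$M_n\asymp_PV_{n,k_*},\qquad V_{n,m-1}/M_n=n^{-\nu\kappa+o_P(1)}.\tag{4.15}$$

We may restrict to $\lambda\in\mathcal I_n$ throughout.

*First lower bound.* Fix $\tau\le\hat\beta_1/4$ with $\hat w<\hat\beta_1-\tau$. On $U_{k_*}(n^{-1/2},\tau)$, (4.6) shows that $A_\theta(\gamma)\to A_{\hat\theta}(\gamma)$ uniformly in $\theta$, for each $\gamma<\hat\beta_1-\tau$. Hence $w(\theta)\to\hat w$ uniformly, and $1-w(\theta)/\beta_{\min}$ stays bounded away from zero. By (2.1), (4.5), Lemma 4.3(i) and (4.15),

$$\Psi_n(Q)\ge n^{-\hat ws-o_P(1)}.$$

*Second lower bound.* Let $0<\tau\le\hat\beta_1/4$. Add to a point of $U_{m-1}(n^{-1/2},\tau)$ a phase with

$$n^{-1/2}\le u\le2n^{-1/2},\qquad\hat\beta_1/2+\tau\le\beta\le\hat\beta_1/2+2\tau.$$

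By (4.11), the resulting set has $\Pi_m$-measure at least $C^{-1}n^{-a/2}V_{n,m-1}$. On this set, (4.3) gives

$$|f_\xi(x)-\hat f(x)|\le Cn^{-1/2}(1+x)^2e^{-(\hat\beta_1/2+\tau)x},\qquad f_\xi(x)\ge C^{-1}e^{-(\hat\beta_1+\tau)x}.$$

Thus (4.5) holds again. Also $p(Q,\theta)\ge C^{-1}n^{-1/2}e^{-\beta Q}$, by (2.2) and (2.4). Lemma 4.3(i) and (4.15) yield

$$\Psi_n(Q)\ge n^{-(1+a+\hat\beta_1s)/2-2\tau s-\nu\kappa-o_P(1)},$$

and $\tau$ can be arbitrarily small.

*Third lower bound.* By monotonicity in the level, Proposition 4.1 and (4.14),

$$\Psi_n(Q)\ge\Psi_n(\log^3n)=n^{-a-\min\{\alpha,1\}-\nu\kappa+o_P(1)}.$$

*Upper bound.* By Lemma 4.3(ii), we may restrict to those $\xi\in\mathcal G_n$ for which $nu_je^{-\beta_jx_n}\le\log^2n$ for all $j$. Call a phase *low* if $\beta_j\le\beta^*:=(\hat w+\hat\beta_1)/2$. Leaders are not low, so low phases occur only when $k>h$. By Lemma 4.1 a low phase has $u_j\le C\varepsilon_n$. Combining the two bounds on $u_j$, for large $n$ every low phase satisfies

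$$u_j\le\bar u_n(\beta_j),\qquad\bar u_n(\beta)=n^{-1+\min\{\beta/\hat\beta_1,\,1/2\}}\log^3n.$$

Fix $0<\varepsilon<1$, and let constants depend on $\varepsilon$. We claim that

$$p(Q,\theta)\le Ce^{-(1-\varepsilon)\hat wQ}+C\sum_{j\text{ low}}\min\{1,u_j/\beta_j\}\,e^{-(1-\varepsilon)\beta_jQ}.\tag{4.16}$$

Take $\gamma_j=(1-\varepsilon)\min\{\beta_j,\hat w\}$ in Lemma 2.1. Then $\beta_i-\gamma_j\ge\varepsilon\beta_i$ whenever $\beta_i\ge\beta_j$, so

$$A_j\le\frac1\varepsilon\sum_{i\text{ low}}\rho_i+\frac\lambda c\sum_{i\text{ not low}}\frac{u_i}{\beta_i-(1-\varepsilon)\hat w}.$$

By (4.6), the last term converges uniformly to $A_{\hat\theta}((1-\varepsilon)\hat w)<1$. Hence there is $c_0>0$ such that all the $A_j$ are bounded away from one, provided $u_i/\beta_i\le c_0$ for every low phase. In that case $\rho\le\max_jA_j<1$, and (2.3) gives (4.16).

If instead $u_j/\beta_j>c_0$ for some low phase, then $\beta_jQ\le C\varepsilon_n\log n\to0$. The right-hand side of (4.16) then exceeds one for a suitable $C$. This proves the claim.

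The first term of (4.16) contributes at most $Cn^{-(1-\varepsilon)\hat ws}$ to $\Psi_n(Q)$. For the second term, note that deleting one low phase and renormalizing leaves a point with $\Delta\le C\varepsilon_n$. By $\mathbb EL_n=1$, (4.11) and Lemma 4.2(i), its expected contribution to $N_{n,k}(Q)$ is at most

$$CV_{k-1}(C\varepsilon_n)\int_0^{\beta^*}\beta^{\alpha-1}n^{-(1-\varepsilon)\beta s}\int_0^{\bar u_n(\beta)}u^{a-1}\min\{1,u/\beta\}\,du\,d\beta.$$

For $\beta\le1/\log n$ we have $\bar u_n(\beta)\le Cn^{-1}\log^3n$. Moreover, for $u\le1$,

$$\int_0^1\beta^{\alpha-1}\min\{1,u/\beta\}\,d\beta\le Cu^{\min\{\alpha,1\}}\log(e/u).$$

So this part of the double integral is at most $n^{-a-\min\{\alpha,1\}+o(1)}$.

The part with $\beta>1/\log n$ is at most $n^{-\inf_{\beta\ge0}\phi(\beta)+o(1)}$, where

$$\phi(\beta)=(1+a)\big(1-\min\{\beta/\hat\beta_1,1/2\}\big)+(1-\varepsilon)\beta s.$$

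This function is affine on $[0,\hat\beta_1/2]$ and increasing afterwards. Its infimum is therefore the smaller of $1+a$ and $(1+a+(1-\varepsilon)\hat\beta_1s)/2$.

Finally, $V_{k-1}(C\varepsilon_n)\le n^{o(1)}V_{n,m-1}$ for $k\ge m$. Apply Markov's inequality, divide by $M_n$ using (4.15), and let $\varepsilon\to0$. □

## 5 Bayesian Estimates Versus the True Probability

*An example.* Let the true jumps be exponential, so that $h=1$. Take uniform weights and $g(\beta)=e^{-\beta}$, so that $a=\alpha=g_0=1$. Give prior probabilities $p_1$ and $p_2=1-p_1$ to one and two phases.

- If $p_2=0$, then $\Psi_n(qn)$ decays exponentially.
- If $p_1=0$, then $\Psi_n(qn)\asymp_Pn^{-7/4}$.
- If both are positive, the posterior probability of one phase tends to one by Lemma 4.3(iii). Nevertheless, in probability,

$$n^2\Psi_n(qn)\to\frac{2p_2}{\delta p_1}\left[1+\frac{y-1-\log y}{(y-1)^2}\right],\qquad y=\frac q\delta,$$

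where the bracket equals $3/2$ at $y=1$.

*Conservativeness.* By (2.1), the true probability has order $e^{-\hat wQ}$. Macci and Petrella (2006) measure how conservative the Bayesian estimate is by the gap $q\hat w-\overline w(q)$. With a spare phase this gap is as large as it can be.

Proposition 4.2 shows that the discrepancy begins at logarithmic levels. The Bayesian exponent equals the true one exactly on a bounded interval $0<s\le s^*$. If $p_h>0$, then

$$s^*=\frac{a+\min\{\alpha,1\}+\nu\kappa}{\hat w}.$$

Indeed, if the second term of $E(s)$ is below the third, then $\hat\beta_1s<1+a$. Since $\nu\ge0$, the second term then exceeds $\hat\beta_1s>\hat ws$.

If $p_h=0$, all three regimes can occur. In the example with $p_1=0$,

$$E(s)=\min\Big\{\hat ws,\ \frac34+\frac{\hat\beta_1s}2,\ \frac74\Big\}.$$

The middle term is the strict minimum on an interval exactly when $\hat\lambda/(c\hat\beta_1)<1/8$.

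*The value of capital.* The quantity $\Psi_n(\infty)$ is the posterior probability that crossing is certain. If $K>h$, $\alpha<1$ and $Q_n/\log^2n\to\infty$, then Proposition 4.1 and (4.14) give

$$\Psi_n(\infty)\ge(1-\alpha-o_P(1))\,\Psi_n(Q_n).$$

So, under a vague Gamma prior with small shape, no amount of capital beyond $Q_n$ removes asymptotically more than a fraction $\alpha$ of the predicted risk.

*The role of the mixture.* The Gamma hyperparameters and the mixing weights do not appear in (1.1). With a spare phase, the smallest shape parameter in the Gamma mixture $g$ enters the power of $n$, however small the weight of that component.

## Appendix: The Pollaczek–Khinchine Formula and Hoeffding's Inequality

POLLACZEK–KHINCHINE FORMULA (Asmussen and Albrecher, 2010, Chapter IV). *Let the jump law $\ell$ on $(0,\infty)$ have finite mean $\mu$, and put $\rho=\lambda\mu/c$. If $\rho\ge1$, then $\sup_tZ_t^\theta=\infty$ almost surely. If $\rho<1$, then $\sup_tZ_t^\theta$ has the law of $Y_1+\dots+Y_N$. Here $P(N=r)=(1-\rho)\rho^r$ for $r\ge0$, and the $Y_i$ are i.i.d. with density $\ell((x,\infty))/\mu$ and independent of $N$.*

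HOEFFDING'S INEQUALITY (Hoeffding, 1963). *Let $\overline X_n$ be the mean of $n$ i.i.d. random variables with values in $[0,1]$. Then $P(\overline X_n-\mathbb E\overline X_n\ge t)\le e^{-2nt^2}$ for all $t\ge0$, and the same bound holds for the lower tail.*
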